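# Large-Dimensional Dynamic Factor Models with I(1) Cointegrated Factors: Two Sharp Thresholds for the Number of Linear Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Dynamic Factor Model for $n$ series and $T$ dates in which: (i) the factors are $I(1)$, possibly singular and cointegrated; (ii) the idiosyncratic components are $I(0)$ or $I(1)$; and (iii) an unknown set of at most $pn$ series has linear trends. We determine how well deterministic and common stochastic trends can be separated, uniformly in the slopes. There are two thresholds for $p$. For generic loadings they are half the share of $I(0)$ idiosyncratic components, and one half. For an $I(1)$ series with $I(0)$ idiosyncratic component, the minimax error of the slope has order $T^{-3/2}$ below the first threshold and $T^{-1/2}$ above the second. Between them it is asymptotic to $\kappa/\sqrt{T\log n}$, with an explicit constant that is attained without knowing $p$, the loadings or the long-run variances. Above the second threshold, the levels of the common components have no uniformly consistent estimator. The lower bounds hold in Gaussian models with independent, invertible idiosyncratic components and $n=O(T)$. The upper bounds allow non-Gaussian, cross-correlated shocks. They require moments of all orders, stationary roots bounded away from one, a known number of common trends, and $n$ at most polynomial in $T$.

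## 1 Introduction

Dynamic Factor Models (DFM) are increasingly fitted to macroeconomic data in levels. A series can then grow because it has a deterministic trend, or because the permanent common shocks happened to be positive on average. Trend-cycle and historical decompositions depend on telling these two sources apart.

Barigozzi, Lippi and Luciani (2021), henceforth BLL, study the model
$$
y_{it}=a_i+b_it+\chi_{it}+\xi_{it},\qquad \chi_{it}=\lambda_i'F_t,\qquad \Delta F_t=C(L)u_t, \tag{1}
$$
where each idiosyncratic component $\xi_{it}$ is $I(0)$ or $I(1)$. They assume that $O(n^\eta)$ slopes are non-zero, with $\eta<1$. Their Lemma 1, on which their impulse-response theory rests, gives
$$
\hat b_i-b_i=O_p(T^{-1/2}),\qquad T^{-1/2}\|\hat F_t-JF_t\|=O_p\big(\max(n^{-1/2},T^{-1/2},n^{-(1-\eta)})\big), \tag{2}
$$
where $J$ is a sign matrix. The set of trending series is treated as known, on the strength of a pre-test whose power is established against fixed slopes. Bound (2) does not give consistency when a positive share of the series trend. Yet BLL find trends in about 100 of 207 series in one application and 60 of 107 in the other.

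We ask how far (2) and the restriction $\eta<1$ can be improved when the trending series are not known. Let $p$ bound their share, and let $\pi_0$ be the share of $I(0)$ idiosyncratic components. Under the assumptions of Section 2, and for generic loadings, there are three regimes.

A. If $p<\pi_0/2$, the slope of a series with $I(0)$ idiosyncratic component can be estimated at rate $T^{-3/2}$, as if the series were trend-stationary. Thus, when both kinds of trend are rare, as BLL assume for their error-correction estimator, the first rate in (2) can be improved by a factor $T$.

B. If $\pi_0/2<p<1/2$, the scaled level $\chi_{jT}/\sqrt T$ can still be estimated consistently, but its minimax error is $\kappa_j(p)/\sqrt{\log n}$. We compute $\kappa_j(p)$ from the cross-sectional distribution of long-run loadings and variances, for any number of common trends. One estimator attains it for all such $p$.

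C. If $p>1/2$, uniformly consistent estimation of that level is impossible, and the rate $T^{-1/2}$ for the slopes cannot be improved.

We also examine the first transition when there is one common trend. What matters there is the number of trends *in excess of half the number of $I(0)$ idiosyncratic components*. If the excess is $n^\eta$, with $1/2<\eta<1$ and $n^{1-\eta}\le T^{1/8}$, the minimax rate is $n^{-(1-\eta)}/\sqrt{\log n}$. In particular, when all idiosyncratic components are $I(1)$, the last term in (2) can be improved by the factor $\sqrt{\log n}$ and no more.

In the factor literature, Bai and Ng (2004) remove a slope from every series, and so recover the factors only up to a linear function of time. Barigozzi and Luciani (2019) estimate levels by quasi maximum likelihood, given the lists of trending series and of idiosyncratic unit roots. Barigozzi and Trapani (2018) test for a common linear trend.

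The closest results concern the Gaussian location model in which $k$ of $n$ observations have shifted means. Kotekal and Gao (2023) link it to a one-factor model and find the breakdown at $k=n/2$, including in the noiseless case. Kotekal and Gao (2024), building on Cai and Jin (2010), obtain its minimax rate, which is $k/(n\sqrt{\log(ek^2/n)})$ for $\sqrt n<k\le n/4$. Diakonikolas et al. (2026) treat other noise laws, and Wang, Chai and Gao (2026) build confidence intervals by testing candidate locations in the Fourier domain. From this work we take Gaussian deconvolution and the use of priors whose characteristic functions agree on an interval. Robust regression on estimated loadings is used for a related purpose by Wang, Zhao, Hastie and Owen (2017).

In the location model all observations have the same noise level. In (1), one part of the panel is almost noiseless and the other has heterogeneous signal-to-noise ratios. The design and the variances are unknown, and the noise is dependent and non-Gaussian. The two thresholds and the formula for $\kappa_j$ come from the way a given number of trends can be divided among such series.

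Section 2 states the assumptions. Section 3 gives the lower bounds and Section 4 the estimators. Section 5 studies the first transition, and Section 6 concludes. All proofs are in the appendices.

## 2 The non-stationary Dynamic Factor model

### 2.1 Assumptions on common and idiosyncratic components

We observe (1) for $i\le n$ and $1\le t\le T$. Limits are taken as $n\to\infty$, with $T=T_n$ and $n\le T^M$. Here and below $M>1$ is a fixed constant. As in BLL, all shocks and stochastic components are zero for $t\le0$.

**Assumption 1 (Common components).**
(a) $C(L)$ is an $r\times q$ rational matrix without poles in the closed unit disc, and $C(1)$ has known rank $\tau\ge1$.
(b) The $u_t$ are i.i.d. with mean zero, covariance $I_q$ and finite moments of all orders.
(c) $\|\lambda_i\|\le M$.

**Assumption 2 (Idiosyncratic components).** We have $(1-\rho_iL)\xi_{it}=d_i(L)\varepsilon_{it}$, where:

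(a) the vectors $\varepsilon_t$ are i.i.d., centred and independent of the common shocks, with $\sup_i\mathsf E|\varepsilon_{it}|^k<\infty$ for every $k$;

(b) their covariance matrix $\Gamma$ has unit diagonal, and $\max_i\sum_l|\Gamma_{il}|\le M$;

(c) $\sum_k(1+k)|d_{ik}|\le M$;

(d) either $|\rho_i|\le1-1/M$, and we write $i\in\mathcal I_0$, or $\rho_i=1$ and $|d_i(1)|\ge1/M$, and we write $i\in\mathcal I_1$.

These assumptions allow singular ($r>q$) and cointegrated ($\tau<r$) factors. The moment conditions and the separation in (d) are stronger than in BLL. No error-correction representation is needed.

Write $C(1)=\Psi V'$, where $V$ is $q\times\tau$ and $V'V=I_\tau$. The common trends, long-run loadings and idiosyncratic long-run standard deviations are
$$
W_t=V'\sum_{s\le t}u_s,\qquad \ell_i=\Psi'\lambda_i,\qquad \sigma_i=|d_i(1)|\,\mathbf 1\{i\in\mathcal I_1\}.
$$

**Assumption 3 (Cross-section).** The empirical distribution of $(\ell_i,\sigma_i)$, $i\le n$, converges weakly to a law $\mu$ with $\int\ell\ell'\,d\mu$ positive definite. For each $v\in\mathbb R^\tau$, the empirical frequencies of $\{\ell'v\ne0\}$ and $\{\sigma=0,\ \ell'v\neq0\}$ converge to their $\mu$-measures.

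We call the loadings *generic* if $\mu(\ell'v=0)=0$ for all $v\ne0$. The second sentence of Assumption 3 then follows from the first.

Let $\mathcal B(n_b)$ be the set of all $(a,b)\in\mathbb R^{2n}$ with at most $n_b$ non-zero slopes. Fix a series $j$. The symbol $\mathcal L_j$ stands for either of the losses
$$
T^{-1/2}|\hat\chi_{jT}-\chi_{jT}|\qquad\text{or, if } j\in\mathcal I_0,\qquad T^{1/2}|\hat b_j-b_j| .
$$
Statements about $\mathcal L_j$ apply to both.

### 2.2 The two thresholds

For $x\ge0$, define
$$
h(x)=\frac{\sin(x\wedge\pi/2)}{1+\sin(x\wedge\pi/2)} .
$$
This function is concave and non-decreasing, satisfies $h(x)\le x$ and $h'(0)=1$, and equals $1/2$ for $x\ge\pi/2$. Put
$$
\Phi(v)=\tfrac12\,\mu(\sigma=0,\ \ell'v\ne0)+\int_{\sigma>0}h\Big(\frac{|\ell'v|}{\sigma}\Big)d\mu,\qquad 
\kappa_j(p)=\sup\{|\ell_j'v|:\Phi(v)\le p\}. \tag{3}
$$
For $v\neq0$, the function $t\mapsto\Phi(tv)$ is concave and non-decreasing on $[0,\infty)$. Minimizing its limits as $t\downarrow0$ and $t\uparrow\infty$ over $v$ gives the thresholds
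$$
p_0=\tfrac12\inf_{v\ne0}\mu(\sigma=0,\ \ell'v\ne0),\qquad p_1=\tfrac12\inf_{v\ne0}\mu(\ell'v\ne0).
$$
Clearly $\kappa_j(p)=0$ for $p<p_0$. Fatou's lemma shows that $\{\Phi\le p\}$ is bounded for $p<p_1$, so that $\kappa_j(p)$ is finite. For generic loadings, $p_0=\pi_0/2$ with $\pi_0=\mu(\sigma=0)$, and $p_1=1/2$. In that case $\kappa_j(p)>0$ whenever $p>p_0$ and $\ell_j\ne0$.

**Remark 1.** The scaled total growth of series $i$ is
$$
Y_i=\frac{y_{iT}-y_{i1}}{\sqrt T}\approx\sqrt T\,b_i+\ell_i'Z+\frac{\xi_{iT}}{\sqrt T},\qquad Z=\frac{W_T}{\sqrt T},
$$
where the last term has variance close to $\sigma_i^2$. Consider two explanations of the data whose values of $Z$ differ by $2v/\sqrt{\log n}$. If $\sigma_i=0$ and $\ell_i'v\neq0$, one of them must give series $i$ a trend, at an average cost of half a trend each. If $\sigma_i>0$, the noise hides part of the difference and the cost falls to $h(|\ell_i'v|/\sigma_i)$. So $\Phi(v)$ is the share of trends needed to confuse the two explanations.

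**Remark 2.** Only the long-run loadings enter (3). Cointegration therefore reduces the dimension of the problem from $r$ to $\tau$. Series that do not load on the common trends give no protection, and $p_1$ can be much smaller than $1/2$.

## 3 Lower bounds

The next assumption is used only for lower bounds.

**Assumption 4 (Gaussian benchmark).**
(a) The shocks are Gaussian, $\Gamma=I_n$, and $|d_i(z)|\ge1/M$ for $|z|\le1$.
(b) Either $n=O(T)$ or $C(L)V=\Psi$.

In all lower bounds, the estimator may use every parameter of the model other than $(a,b)$.

**Proposition 1 (Lower bounds).** *Let Assumptions 1 through 4 hold and $n_b/n\to p>0$. For every sequence of estimators:*

*(i) if $p<p_1$ and $k<\kappa_j(p)$, then*
$$
\liminf_{n}\ \sup_{\mathcal B(n_b)}\mathsf P\big(\mathcal L_j\ge k/\sqrt{\log n}\big)\ge\tfrac12 ;
$$

*(ii) if $p>p_1$, and $e$ is any unit vector with $\mu(\ell'e\ne0)<2p$, then for a constant $c>0$ depending only on the model,*
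$$
\liminf_{n}\ \sup_{\mathcal B(n_b)}\mathsf P\big(\mathcal L_j\ge c\,|\ell_j'e|\big)\ge\tfrac13 .
$$

By Assumption 3, $\ell_j'e\ne0$ for a positive share of the series. With generic loadings, every unit vector $e$ is allowed in (ii).

**Remark 3.** The least favourable slopes are typically of order $T^{-1/2}$ or smaller. The proposition does not apply if all non-zero slopes are known to be large enough for a pre-test to find them. Loadings and dynamics are held fixed in the proof, so the bounds concern levels and slopes, and do not limit the estimation of impulse responses.

**Remark 4.** Assumption 4(b) cannot simply be dropped. Take $\tau=1$, $F_t=(W_t,W_{t-2})'$ and a known loading matrix with $\Lambda'\Lambda=nI_2$. Because of the zero initial conditions, the second coordinate of $n^{-1}\Lambda'\{\Delta y_2-(y_T-y_1)/(T-1)\}$ is $-W_{T-2}/(T-1)+O_p(n^{-1/2})$, whatever the slopes. This reveals $Z$ when $n/T\to\infty$.

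## 4 Estimation

### 4.1 Long-run loadings and variances

We estimate the nuisance parameters from a vanishing initial fraction of the sample. Let $N=\lfloor T^{1/3}\rfloor$ and
$$
m_k=\frac{y_{2kN+1}-2y_{(2k-1)N+1}+y_{(2k-2)N+1}}{\sqrt{2N}},\qquad \hat\Sigma=\frac1N\sum_{k=1}^Nm_km_k' .
$$
These quantities do not depend on $(a,b)$. Let the columns of $\hat A$ be the $\tau$ leading unit eigenvectors of $\hat\Sigma$, multiplied by the square roots of their eigenvalues. Denote the rows of $\hat A$ by $\hat\ell_i'$, and set
$$
\hat\sigma_i^2=\hat\Sigma_{ii}-\|\hat\ell_i\|^2,\qquad \hat{\mathcal I}_0=\{i:\hat\sigma_i<1/\log n\},\qquad \varrho=T^{-1/7}+n^{-1/2}.
$$
Let $\hat{\mathcal I}_1$ be the complement of $\hat{\mathcal I}_0$.

**Lemma 1.** *Under Assumptions 1 through 3, there are a constant $C$ and an orthogonal matrix $Q$, depending on the data only through $\hat\Sigma$, such that with probability tending to one*
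$$
\max_{i\le n}\big(\|\hat\ell_i-Q\ell_i\|+|\hat\sigma_i^2-\sigma_i^2|\big)\le C\varrho,\qquad \hat{\mathcal I}_0=\mathcal I_0. \tag{4}
$$

### 4.2 Estimation below the second threshold

The estimator has a tuning exponent $\eta$, which equals one except in Section 5. Let
$$
\Omega^2=(2\eta-1)\log n-\sqrt{\log n},\qquad \gamma=\frac{n^{\eta-1}}{\log^4n},\qquad \mathcal Z=\{z\in\gamma\mathbb Z^\tau:\|z\|\le\log n\}.
$$
The points of $\mathcal Z$ are candidates for $QZ$. For $z,z^\circ\in\mathcal Z$ and $i\in\hat{\mathcal I}_1$, put
$$
v=\frac{\Omega(z^\circ-z)}2,\quad \alpha_i=\frac{\hat\ell_i'(z^\circ-z)}2,\quad \omega_i=\operatorname{sign}(\alpha_i)\min\Big(\frac{\Omega}{\hat\sigma_i},\frac{\pi}{2|\alpha_i|}\Big),\quad h_i=h(\omega_i\alpha_i),
$$
with $\omega_i=0$ if $\alpha_i=0$. Define
$$
\begin{aligned}
D(z,z^\circ)={}&\frac1n\#\{i\in\hat{\mathcal I}_0:|Y_i-\hat\ell_i'z|>\gamma\log n\}-\frac{\|v\|}{\log^3n}\\
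&+\frac1n\sum_{i\in\hat{\mathcal I}_1}\Big[h_i+(1-h_i)e^{\omega_i^2\hat\sigma_i^2/2}\sin\big\{\omega_i(Y_i-\hat\ell_i'z-\alpha_i)\big\}\Big].
\end{aligned} \tag{5}
$$
If $z$ is correct, each bracket has mean close to zero for a series without trend, and at most about one otherwise. Hence $\hat p(z)=\max_{z^\circ\in\mathcal Z}D(z,z^\circ)$ estimates a lower bound on the share of trends that $z$ requires. Note that $\hat p(z)\ge D(z,z)\ge0$.

The sample versions of (3) are
$$
\hat\Phi(v)=\frac1{2n}\#\Big\{i\in\hat{\mathcal I}_0:|\hat\ell_i'v|>\frac{\|v\|}{\log n}\Big\}+\frac1n\sum_{i\in\hat{\mathcal I}_1}h\Big(\frac{|\hat\ell_i'v|}{\hat\sigma_i}\Big)-\frac{\|v\|}{\log^3n}
$$
and $\hat\kappa_j(p)=\sup\{|\hat\ell_j'v|:\|v\|\le\log^2n,\ \hat\Phi(v)\le p\}$. Our estimators are
$$
\hat\chi_{jT}=\sqrt T\,\min_{z\in\mathcal Z}\Big\{\hat\ell_j'z+\frac{\hat\kappa_j(\hat p(z))}{\Omega}\Big\},\qquad \hat b_j=\frac{y_{jT}-y_{j1}-\hat\chi_{jT}}{T-1}. \tag{6}
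$$

**Proposition 2 (Adaptive attainment of the bound).** *Let Assumptions 1 through 3 hold and $n_b/n\to p<p_1$. For the estimators (6) with $\eta=1$, and every $k>\kappa_j(p)$,*
$$
\sup_{\mathcal B(n_b)}\mathsf P\big(\mathcal L_j>k/\sqrt{\log n}\big)\to0 .
$$

Propositions 1(i) and 2 identify $\kappa_j(p)$ as the exact minimax constant, in the sense of error probabilities. Estimating the nuisance parameters does not raise it, and neither does non-Gaussianity or weak cross-sectional correlation.

**Remark 5.** The construction combines pairwise tests, as in Birgé (1983), with an intersection of intervals, in the spirit of Lepskii (1990). Each candidate $z$ proposes the interval $\hat\ell_j'z\pm\hat\kappa_j(\hat p(z))/\Omega$. Since $\hat\Phi$ is concave along rays, any two of these intervals meet, up to a negligible error. The smallest right endpoint therefore lies in all of them, which is why $p$ need not be known.

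### 4.3 Estimation below the first threshold

When $p<p_0$, the series in $\mathcal I_0$ suffice. Form the proxy
$$
G_t=\Big(\sum_{i\in\hat{\mathcal I}_0}\hat\ell_i\hat\ell_i'\Big)^{-1}\sum_{i\in\hat{\mathcal I}_0}\hat\ell_i\,y_{it}.
$$
Regress each $y_{it}$ on $(1,t,G_t')$ by least squares. Let $\hat c_i$ and $\hat\beta_i$ be the coefficients of $t$ and $G_t$. Given $\bar p\in(p,p_0)$, let $\mathcal Q(x)$ be the $\lceil\bar pn\rceil$-th largest of the numbers $|\hat c_i+\hat\beta_i'x|$, $i\in\hat{\mathcal I}_0$. Let $\hat x$ minimize $\mathcal Q$, a criterion of the type introduced by Rousseeuw (1984).

**Proposition 3 (Trend-stationary rate).** *Let Assumptions 1 through 3 hold, $n_b/n\to p<\bar p<p_0$, and $j\in\mathcal I_0$. Put $\tilde b_j=\hat c_j+\hat\beta_j'\hat x$ and $\tilde\chi_{jT}=y_{jT}-y_{j1}-(T-1)\tilde b_j$. Then, uniformly over $\mathcal B(n_b)$,*
$$
\tilde b_j-b_j=O_p(T^{-3/2}),\qquad \tilde\chi_{jT}-\chi_{jT}=O_p(1).
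$$
*If Assumption 4(a) holds and $n_b\ge1$, no estimator of $b_j$ has a faster uniform rate.*

Assumptions 5 and 6 of BLL give $p=0$ and $\mu(\sigma=0)=1$, so that $p_0=p_1>0$. Their joint setting thus belongs to this regime.

## 5 The transition at the first threshold

We now take $\tau=1$, as in the simulations and both applications of BLL. Let $n_0$ be the number of $I(0)$ idiosyncratic components among the $n$ series, and let $g=\int_{\sigma>0}|\ell|\sigma^{-1}d\mu$.

**Proposition 4 (The excess number of trends).** *Let Assumptions 1 through 3 hold with $\tau=1$, $g>0$, $\ell_j\neq0$, and $|\ell_i|\ge1/M$ for $i\in\mathcal I_0$. For $1/2<\eta<1$, let*
$$
n_b=\lfloor n_0/2+n^\eta\rfloor,\qquad \vartheta_n=\frac{|\ell_j|}{g}\,\frac{n^{-(1-\eta)}}{\sqrt{\log n}} .
$$

*(i) If $n^{1-\eta}\le T^{1/8}$ and $k>(2\eta-1)^{-1/2}$, the estimators (6) tuned with this $\eta$ satisfy $\sup_{\mathcal B(n_b)}\mathsf P(\mathcal L_j>k\vartheta_n)\to0$.*

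*(ii) If Assumption 4 holds and $k<\eta^{-1/2}$, every sequence of estimators satisfies $\liminf_n\sup_{\mathcal B(n_b)}\mathsf P(\mathcal L_j\ge k\vartheta_n)\ge1/2$.*

*(iii) Under the conditions of (ii), suppose that all idiosyncratic components are $I(1)$. For every sequence of estimators there is one fixed sequence $(a_i,b_i)_{i\ge1}$, with $O(n^\eta)$ non-zero slopes among the first $n$, such that $\limsup_n\mathsf P(\mathcal L_j\ge k\vartheta_n)\ge1/2$.*

In part (iii) the slopes do not change with the sample size. The bound therefore holds in the fixed-parameter framework in which (2) is stated, for every procedure that is not told which series trend.

## 6 Conclusions

The requirement that trending series be a vanishing share of the panel can be replaced by $p<p_1$, and this threshold cannot be raised. The attainable accuracy depends on the smaller threshold $p_0$. With generic loadings, each stationary idiosyncratic component offsets half a trend. Once the trends exceed this allowance by a positive share of the panel, additional series help only logarithmically.

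Taken at face value, the counts reported by BLL give $(\pi_0/2,\,p)\approx(0.28,\,0.48)$ in their first application and $(0.27,\,0.56)$ in their second. Accurate estimates of levels in such panels therefore need more information than a count of trends, for example a lower bound on the non-zero slopes.

We have not determined the exact constant in Proposition 4, where the two bounds differ by the factor $\sqrt{\eta/(2\eta-1)}$, or the behaviour at $p=p_1$. Our estimators are designed to show that the bounds are attainable, and we make no claim about their finite-sample performance.

## A Technical appendix

### Notation

The positive constants $C,c$ may depend on the model, but not on $n$, $T$, $i$ or $(a,b)$. We take $n$ large throughout. The $L^k$ norm of a random variable is $\|\cdot\|_k$, and $\mathrm i=\sqrt{-1}$. Filters act on sequences that vanish for $t\le0$.

Write $C(L)=C(1)+(1-L)\check C(L)$, where the coefficients $\check C_k$ decay geometrically. Let $\bar d_i=d_i(1)\mathbf 1\{i\in\mathcal I_1\}$, and let $\psi_{ik}$ be the coefficients of $d_i(L)/(1-\rho_iL)$. Assumption 2 gives $\sum_k|\psi_{ik}-\bar d_i|\le C$. Hence
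$$
\chi_{it}+\xi_{it}=\ell_i'W_t+\bar d_i\sum_{s\le t}\varepsilon_{is}+e_{it}, \tag{A1}
$$
where $e_{it}$ is a moving average of $(u_t,\varepsilon_{it})$ whose coefficients have absolute sum at most $C$. In particular, $\sup_{i,t}\|e_{it}\|_k<\infty$ for every $k$. The proofs below use the auxiliary lemmas of Appendix B.

### A.1 Proof of Proposition 1

For (i), we may assume $k>0$. Choose $v$ with $\Phi(v)\le p$ and $|\ell_j'v|>k$. The function $t\mapsto\Phi(tv)$ is concave and non-decreasing, with limit at least $p_1>p$. It is therefore strictly increasing on $[0,1]$. After shrinking $v$ slightly, we have $\Phi(v)<p$ and still $|\ell_j'v|>k$.

Apply Lemma B2 with $\Omega^2=(1+\epsilon)\log n$ and $w=v/\Omega$. Its condition (a) holds because $n^{-1}\sum_ip_i\to\Phi(v)$ by Assumption 3. Condition (b) holds because $n\Omega^5e^{-\Omega^2}\to0$. Taking $\epsilon$ small proves (i).

For (ii), apply Lemma B2 with $\Omega=\infty$ and $w=2ce$, for small $c$. Here $n^{-1}\sum_ip_i\to\mu(\ell'e\ne0)/2<p$. $\square$

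### A.2 Proof of Proposition 2

We have $\Omega\sim\sqrt{\log n}$ and $\Omega\gamma\log^2n\to0$. By Lemma B3, it suffices to show that
$$
\limsup_n\hat\kappa_j(p+o(1))\le\kappa_j(p)
$$
along every deterministic sequence of estimates satisfying (4). By rotation invariance we may take $Q=I$.

Let $\|v_n\|\le\log^2n$ and $\hat\Phi(v_n)\le p+o(1)$. Write $v_n=t_ne_n$ with $\|e_n\|=1$. Pass to a subsequence on which $e_n\to e$ and $t_n\to t\in[0,\infty]$. If $t=0$, then $\hat\ell_j'v_n\to0$.

Otherwise fix $0<t^\circ<t$ and $\epsilon>0$. The count in $\hat\Phi(v_n)$ eventually includes all $i\in\mathcal I_0$ with $|\ell_i'e|>\epsilon$. By (4), monotonicity of $h$ and weak convergence, the second term of $\hat\Phi(v_n)$ has lower limit at least $\int_{\sigma>0}h(t^\circ|\ell'e|/\sigma)\,d\mu$. The third term tends to zero. The portmanteau theorem, followed by $\epsilon\downarrow0$, gives $\Phi(t^\circ e)\le p$.

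Since this holds for every $t^\circ<t$ and $p<p_1$, the limit $t$ is finite. Therefore $|\hat\ell_j'v_n|\to t|\ell_j'e|\le\kappa_j(p)$. $\square$

### A.3 Proof of Proposition 3

Work on the event (4). Since $p_0>0$, the matrix $\int_{\sigma=0}\ell\ell'\,d\mu$ is positive definite. The weights defining $G_t$ therefore have norm at most $C/n$. By (A1),
$$
G_t=\bar a+\bar b\,t+G_t^0,\qquad G_t^0=HW_t+\bar e_t,\qquad H=Q+O(\varrho),
$$
where bars denote the weighted averages. For $i\in\mathcal I_0$, put $\beta_i=(H')^{-1}\ell_i=Q\ell_i+O(\varrho)$. Then
$$
y_{it}=a_i+b_it+\beta_i'G_t^0+\tilde e_{it},\qquad \tilde e_{it}=e_{it}-\beta_i'\bar e_t .
$$
In the least squares fit of this equation, the coefficients of $t$ and $G_t^0$ are $\hat c_i+\hat\beta_i'\bar b$ and $\hat\beta_i$.

Let $\mathbf x_t=(1,\,t/T,\,G_t^{0\prime}/\sqrt T)'$. By Donsker's theorem, the smallest eigenvalue of $T^{-1}\sum_t\mathbf x_t\mathbf x_t'$ is bounded away from zero in probability. Absolute summability gives, uniformly in $i$ and $l$,
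$$
\mathsf E\Big|\sum_te_{it}\Big|+\mathsf E\Big|\sum_t\frac tTe_{it}\Big|\le C\sqrt T,\qquad \mathsf E\Big\|\sum_tW_te_{it}\Big\|+\mathsf E\sum_t|e_{lt}e_{it}|\le CT .
$$
For the term with $W_t$, each lag of $e_{it}$ contributes a quadratic form in serially independent shocks with bounded coefficients, whose $L^2$ norm is $O(T)$. Because the weights are time-invariant and bounded by $C/n$, the same bounds hold with $\bar e_t$, on the event (4). The least squares formula now gives
$$
T^{3/2}|\hat c_i+\hat\beta_i'\bar b-b_i|+T\|\hat\beta_i-\beta_i\|\le B_n\nu_i, \tag{A2}
$$
where $B_n=O_p(1)$ and $\mathsf E\nu_i\le C$. Neither $B_n$ nor $\nu_i$ depends on $(a,b)$.

At most $n_b$ slopes are non-zero and $\bar p>p$. So (A2) and Markov's inequality, applied across $i$, give $\mathcal Q(\hat x)\le\mathcal Q(\bar b)=O_p(T^{-3/2})$. For all but at most $2\bar pn$ indices in $\mathcal I_0$,
$$
|\hat\beta_i'(\hat x-\bar b)|\le2\mathcal Q(\bar b). \tag{A3}
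$$

There is $c>0$ such that, for large $n$ and every unit vector $e$, at least $(2\bar p+c)n$ indices in $\mathcal I_0$ have $|\ell_i'e|>c$. Otherwise a limit point $e$ would satisfy $\mu(\sigma=0,\ \ell'e\ne0)\le2\bar p<2p_0$. By (A2), $\|\hat\beta_i-Q\ell_i\|\le c/2$ for all but $o_p(n)$ indices. With probability tending to one, some index thus satisfies both (A3) and $|\hat\beta_i'(\hat x-\bar b)|\ge(c/2)\|\hat x-\bar b\|$. Hence $\hat x-\bar b=O_p(T^{-3/2})$, and (A2) for $i=j$ gives both rates.

For optimality, compare $b_j=0$ with $b_j=cT^{-3/2}$, all other slopes being zero. Under Assumption 4(a), the filter $(1-\rho_jL)/d_j(L)$ is bounded on $\ell^2$. Even if the factors are observed, the Kullback–Leibler divergence is at most $Cc^2T^{-3}\sum_{t\le T}t^2\le Cc^2$. Le Cam's two-point bound applies for small $c$. $\square$

### A.4 Proof of Proposition 4

*Part (i).* On the event (4), for $0<|v|\le\log^2n$,
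$$
\hat\Phi(v)=\frac{n_0}{2n}+f(v)-\frac{|v|}{\log^3n},\qquad f(v)=\frac1n\sum_{i\in\mathcal I_1}h\Big(\frac{|\hat\ell_iv|}{\hat\sigma_i}\Big)\ge c\min(|v|,1).
$$
The penalty is thus at most $Cf(v)/\log n$. If $\hat\Phi(v)\le n_b/n+C\Omega\gamma$, it follows that $f(v)\le(1+o(1))n^{\eta-1}$. Then $v\to0$, so $f(v)=(g+o(1))|v|$. Consequently
$$
\hat\kappa_j(n_b/n+C\Omega\gamma)\le(1+o(1))\,|\ell_j|\,n^{\eta-1}/g,
$$
and Lemma B3 gives the claim.

*Part (ii).* Apply Lemma B2 with $\Omega^2=(\eta+\epsilon)\log n$ and $w=w_n=(1-\epsilon)n^{\eta-1}/(g\Omega)$. Since $h(x)\le x$,
$$
\sum_{i\in\mathcal I_0}p_i=\frac{n_0}2,\qquad \sum_{i\in\mathcal I_1}p_i\le(1-\epsilon+o(1))\,n^\eta .
$$
Condition (a) holds because $\eta>1/2$, and (b) holds by the choice of $\Omega$. Take $\epsilon$ small.

*Part (iii).* Choose $0=n^{(0)}<n^{(1)}<\cdots$ growing so fast that $n^{(m-1)}w_{n^{(m)}}^2\to0$. For each $m$, independently, draw a fair sign. Then draw $(a_i,b_i)$, for $n^{(m-1)}<i\le n^{(m)}$, from the prior of Lemma B2 with that sign, tuned as in part (ii) for $n=n^{(m)}$.

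The events $\{b_i\ne0\}$ are independent, with probabilities at most $Ci^{\eta-1}$. By Kolmogorov's strong law, almost surely $O(n^\eta)$ of the first $n$ occur.

At $n=n^{(m)}$, condition on the parameters of the earlier blocks and repeat the proof of Lemma B2 with one change. For $i\le n^{(m-1)}$, shift $\varepsilon_{it}$ by $-d_i(L)^{-1}\lambda_i'\Delta(F_t-F_t^0)$, so that $y_{it}$ does not depend on the current sign. Since $\|\Delta(F_t-F_t^0)\|\le C|w_n|/\sqrt T$, this adds at most $Cn^{(m-1)}w_n^2=o(1)$ to the Kullback–Leibler divergence.

The prior mean of $\mathsf P(\mathcal L_j\ge k\vartheta_n)$ is therefore at least $1/2-o(1)$ along $n^{(m)}$. By the reverse Fatou lemma, its upper limit has prior mean at least $1/2$. That upper limit is then at least $1/2$ on a set of sequences of positive prior probability. $\square$

### A.5 Proof of Lemma 1

Let $A$ have rows $\ell_i'$. By (A1), $m_k=m_k^0+m_k^1$, where the $m_k^0$ are i.i.d. and centred, with covariances $\Sigma_{il}=\ell_i'\ell_l+\bar d_i\bar d_l\Gamma_{il}$. Their coordinates have bounded moments of all orders, by the Marcinkiewicz–Zygmund inequality. The coordinates of $m_k^1$ are $O(N^{-1/2})$ in every $L^s$ norm. Hence $\|\hat\Sigma_{il}-\Sigma_{il}\|_s\le C_sT^{-1/6}$ for every $s$.

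Since $n\le T^M$, a union bound with large $s$ gives $\max_{i,l}|\hat\Sigma_{il}-\Sigma_{il}|\le T^{-1/7}$ with probability tending to one. On that event, every row of $E=\hat\Sigma-AA'$ has norm at most $C\sqrt n\varrho$. As $\hat A\hat A'$ is a best rank-$\tau$ approximation of $\hat\Sigma$,
$$
\|\hat A\hat A'-AA'\|_F\le2\|E\|_F\le Cn\varrho .
$$
Lemma 5.4 of Tu et al. (2016) states that, for $n\times\tau$ matrices $\hat A$ and $A$,
$$
\min_{Q\text{ orthogonal}}\|\hat A-AQ'\|_F^2\le\frac{\|\hat A\hat A'-AA'\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(A'A)} .
$$
By Assumption 3, $\lambda_{\min}(A'A)\ge cn$, so $\|\hat A-AQ'\|_F\le C\sqrt n\varrho$ for a minimizing $Q$. The eigenvector equation $\hat\Sigma\hat A=\hat A(\hat A'\hat A)$ now gives, uniformly in $i$,
$$
\hat\ell_i'=(\ell_i'A'\hat A+E_{i\cdot}\hat A)(\hat A'\hat A)^{-1}=\ell_i'Q'+O(\varrho).
$$
The bound for $\hat\sigma_i^2$ follows. The classification is correct because each $\sigma_i$ is zero or at least $1/M$, and $\varrho\log^2n\to0$. $\square$

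## B Auxiliary Lemmas

The first lemma uses the sine expansion behind the classical interpolation formulas for functions of exponential type (Boas, 1954, Chapter 11).

**Lemma B1.** *Let $0<a<\pi/2$. There is a random variable $X$ with $\mathsf P(X\ne a)=h(a)$ and the following property. For every $\Omega\ge1$ and an independent standard normal $\mathcal N$, the squared Hellinger distance between the laws of $X+\Omega\mathcal N$ and $-X+\Omega\mathcal N$ is at most $Ch(a)\Omega^5e^{-\Omega^2}$, where $C$ is absolute.*

**Proof.** Let $x_k=(-1)^{k+1}(k+\frac12)\pi$ for $k\ge0$. These points form the lattice $-\pi/2+2\pi\mathbb Z$. Expanding in the orthogonal basis $\sin(x_k\omega)$ of $L^2[0,1]$ gives the uniformly convergent series
$$
\sin(a\omega)=-\sum_{k\ge0}q_k\sin(x_k\omega)\quad(|\omega|\le1),\qquad q_k=\frac{2a\cos a}{x_k^2-a^2}>0 .
$$
Setting $\omega=1$ shows that $\sum_kq_k=\sin a$. We may therefore define
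$$
\mathsf P(X=a)=\frac1{1+\sin a},\qquad \mathsf P(X=x_k)=\frac{q_k}{1+\sin a}.
$$

Each $\sin(x_k\omega)$ has period 4 and is invariant under $\omega\mapsto2-\omega$. With the triangle wave $\Delta(\omega)=\frac2\pi\arcsin\sin(\pi\omega/2)$, we obtain for all real $\omega$
$$
(1+\sin a)\,\mathsf E\sin(\omega X)=\sin(a\omega)-\sin(a\Delta(\omega))=:K(\omega).
$$
The function $K$ is Lipschitz and vanishes on $[-1,1]$. The expression defining it is identically zero for $a=0$ and for $a=\pi/2$. Differentiating in $a$ therefore gives, almost everywhere,
$$
|K(\omega)|+|K'(\omega)|\le C\min(a,\pi/2-a)(1+|\omega|)\le C\beta(1+|\omega|),\qquad \beta=a\cos a .
$$

Let $f_\pm$ be the densities of $\pm X+\Omega\mathcal N$. The Fourier transform of $f_+-f_-$ is $2\mathrm iK(\omega)e^{-\Omega^2\omega^2/2}/(1+\sin a)$. By Plancherel's theorem,
$$
\int(1+x^2)(f_+-f_-)^2dx\le C\beta^2\Omega^4\int_1^\infty\omega^4e^{-\Omega^2\omega^2}d\omega\le C\beta^2\Omega^4e^{-\Omega^2}.
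$$
Every $x$ is within distance $\pi$ of some $x_k$, which has mass at least $\beta/x_k^2$. Hence $f_+(x)\ge c\beta/\{\Omega(1+x^2)\}$. It follows that
$$
\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\int\frac{(f_+-f_-)^2}{f_+}\le C\beta\,\Omega^5e^{-\Omega^2}.
$$
Finally, $\beta\le\sin a\le2h(a)$. $\square$

**Lemma B2.** *Let Assumptions 1, 2 and 4 hold. Let $w\in\mathbb R^\tau$ and $\Omega\in[2,\infty]$ depend on $n$. Put $p_i=0$ if $\ell_i'w=0$, and $p_i=h(\Omega|\ell_i'w|/\sigma_i)$ otherwise, with $h(\infty)=1/2$. Suppose that:*

*(a) $(n_b-\sum_ip_i)/\sqrt n\to\infty$;*

*(b) either $\Omega=\infty$, or $\Omega^2=O(\log n)$ and $\Omega^5e^{-\Omega^2}\sum_{i\in\mathcal I_1}p_i\to0$.*

*Then, for every sequence of estimators,*
$$
\sup_{\mathcal B(n_b)}\mathsf P\big(\mathcal L_j\ge|\ell_j'w|-C\|w\|/T\big)\ge\tfrac12-C\|w\|-o(1).
$$

**Proof.** *Priors.* Define independent variables $X_i$ as follows. If $0<p_i<1/2$, let $X_i=\operatorname{sign}(\ell_i'w)\,\sigma_iX/\Omega$, with $X$ from Lemma B1 for $a=\Omega|\ell_i'w|/\sigma_i$. Otherwise let $X_i=\pm\ell_i'w$ with equal probabilities. In both cases $\mathsf P(X_i\ne\ell_i'w)=p_i$.

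Put $f_t=\sum_{k\ge t}\check C_kVw$. For each sign $\varsigma=\pm1$, take the prior
$$
b_i=\frac{\varsigma(X_i-\ell_i'w)}{\sqrt T},\qquad a_i=-\frac{\varsigma\lambda_i'f_0}{\sqrt T}.
$$
The number of non-zero slopes has mean $\sum_ip_i$ and variance at most $n/4$. By (a), both priors give $\mathcal B(n_b)$ probability tending to one.

*A change of measure.* Let $(u^0,\varepsilon^0)$ have the original law of the shocks, and let the superscript $0$ mark the processes they generate. For $1\le t\le T$, set
$$
u_t=u_t^0+\frac{\varsigma Vw}{\sqrt T},\qquad \varepsilon_{it}=\varepsilon_{it}^0+\frac{\varsigma}{\sqrt T}\,\frac{1-\rho_iL}{d_i(L)}\big(\lambda_i'f_t\mathbf 1\{t\ge1\}\big).
$$
The filter has norm at most $2M$ on $\ell^2$, and $\sum_t\|f_t\|^2\le C\|w\|^2$. Moreover, $f_t\equiv0$ if $C(L)V=\Psi$. By Assumption 4(b), the Kullback–Leibler divergence between the shifted and original laws is at most $C\|w\|^2$. By Pinsker's inequality, the shift changes any probability by at most $C\|w\|$.

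Under the shifted law,
$$
F_t=F_t^0+\frac{\varsigma(\Psi wt+f_0-f_t)}{\sqrt T},\qquad \xi_{it}=\xi_{it}^0+\frac{\varsigma\lambda_i'f_t}{\sqrt T}.
$$
Therefore
$$
y_{it}=\chi_{it}^0+\xi_{it}^0+\frac{\varsigma X_it}{\sqrt T},\qquad 
\frac{\chi_{jT}}{\sqrt T}=\frac{\chi_{jT}^0}{\sqrt T}+\varsigma\Big(\ell_j'w+\frac{\lambda_j'(f_0-f_T)}T\Big). \tag{B1}
$$

*The sign cannot be learned.* Reveal $u^0$, and also $\varsigma X_i$ for every $i$ with $p_i\in\{0,1/2\}$. These $X_i$ are symmetric. So the revealed variables and the corresponding series have the same joint law under both signs.

Each remaining series belongs to $\mathcal I_1$. Subtract $\chi_{it}^0$ and apply the invertible filter $(1-L)/d_i(L)$. This gives the independent $T$-vectors
$$
\varepsilon_i^0+\varsigma X_i\varphi_i,\qquad \varphi_i=T^{-1/2}d_i(L)^{-1}\mathbf 1 .
$$
The sequence $\{d_i(1)-d_i(L)\}\mathbf 1$ has $t$-th term $\sum_{k\ge t}d_{ik}$, so its norm is at most $M$. Applying $d_i(1)^{-1}d_i(L)^{-1}$ to it shows that $\|\varphi_i\|=\sigma_i^{-1}+O(T^{-1/2})$, uniformly in $i$.

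The projection on $\varphi_i$ is sufficient for the sign. After rescaling, it has the law in Lemma B1 with noise level $\Omega_i=\Omega/(\sigma_i\|\varphi_i\|)$, and $\Omega_i^2=\Omega^2+o(1)$. Squared Hellinger distance is subadditive over products. By (b), the total variation distance between the two signs tends to zero.

*Conclusion.* By (B1), $\chi_{jT}/\sqrt T$ is a revealed quantity plus $\varsigma\delta$, where $\delta$ is deterministic and $|\delta|\ge|\ell_j'w|-C\|w\|/T$. For $j\in\mathcal I_0$, the same is true of $\sqrt Tb_j=\varsigma X_j-\varsigma\ell_j'w$. An error smaller than $|\delta|$ would identify the sign. So the probability of an error of at least $|\delta|$, averaged over the two signs, is at least $1/2-o(1)$. Undoing the change of measure and restricting the priors to $\mathcal B(n_b)$ completes the proof. $\square$

**Lemma B3.** *Let Assumptions 1 through 3 hold. Suppose that either $\eta=1$, or $\tau=1$, $1/2<\eta<1$ and $n^{1-\eta}\le T^{1/8}$. With probability tending to one, uniformly over $\mathcal B(n_b)$, the estimators (6) satisfy*
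$$
\mathcal L_j\le\frac{T}{T-1}\,\frac{\hat\kappa_j(n_b/n+C\Omega\gamma)}{\Omega}+C\gamma\log^2n .
$$

**Proof.** The conditions and $n\le T^M$ imply
$$
n^{1-\eta}\varrho=O(n^{-c}). \tag{B2}
$$

*Step 1: conditioning.* Let $T_0=2N^2+1$. Let $\mathcal G$ be generated by all common shocks and by $\varepsilon_t$, $t\le T_0$. The estimates of Section 4.1 are $\mathcal G$-measurable, whereas the variables
$$
\zeta_i=T^{-1/2}\sum_{t=T_0+1}^T\psi_{i,T-t}\,\varepsilon_{it}
$$
are independent of $\mathcal G$. With $\theta_i=b_i(T-1)/\sqrt T$, we have $Y_i=\theta_i+\ell_i'Z+\zeta_i+r_i$. Here $r_i$ is $\mathcal G$-measurable and $\|r_i\|_k\le C_k\sqrt{T_0/T}\le C_kT^{-1/6}$.

Let $\mathcal E\in\mathcal G$ be the event on which (4) holds, $\max_i|r_i|\le\varrho$, $|\chi_{jT}/\sqrt T-\ell_j'Z|\le\varrho$ and $\|Z\|\le\frac12\log n$. It does not depend on $(a,b)$, and its probability tends to one. Let $z^*$ be a point of $\mathcal Z$ nearest to $QZ$. On $\mathcal E$, by (B2),
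$$
Y_i=\theta_i+\hat\ell_i'z^*+\zeta_i+r_i^*,\qquad \max_i|r_i^*|+|\hat\ell_j'z^*-\chi_{jT}/\sqrt T|\le C\gamma, \tag{B3}
$$
where $z^*$ and $r_i^*$ are $\mathcal G$-measurable.

*Step 2: a second-moment bound.* For $i\in\mathcal I_1$, let $\omega_i$ and $c_i$ be $\mathcal G$-measurable, with $|\omega_i|\le\Omega/\hat\sigma_i$ and $|c_i|\le1$. Put
$$
U_i=\exp(\omega_i^2\hat\sigma_i^2/2+\mathrm i\omega_i\zeta_i),\qquad R=\frac1n\sum_{i\in\mathcal I_1}c_i(U_i-1).
$$
In this step we work on $\mathcal E$, and moments are conditional on $\mathcal G$. Let $S_{il}=\operatorname{Cov}(\zeta_i,\zeta_l)$. Then $|S_{il}|\le C|\Gamma_{il}|$ and $S_{ii}=\sigma_i^2+O(T^{-1/3})=\hat\sigma_i^2+O(\varrho)$.

The variable $\omega_i\zeta_i-\omega_l\zeta_l$ is a sum of at most $T$ independent centred terms, with third absolute moments $O(\Omega^3T^{-3/2})$. The same is true of $\omega_i\zeta_i$. Expanding the logarithm of the characteristic function of each term gives
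$$
\mathsf EU_i=\exp\{O(\Omega^2\varrho+\Omega^3T^{-1/2})\},\qquad 
\mathsf EU_i\bar U_l=\mathsf EU_i\,\mathsf E\bar U_l\,\exp\{\omega_i\omega_lS_{il}+O(\Omega^3T^{-1/2})\}.
$$
By the Cauchy–Schwarz inequality, $|\omega_i\omega_lS_{il}|\le\Omega^2+1$. Using $|e^x-1|\le|x|e^{|x|}$, we obtain
$$
|\operatorname{Cov}(U_i,U_l)|\le C\,|e^{\omega_i\omega_lS_{il}}-1|+C\Omega^3T^{-1/2}\le C\Omega^2e^{\Omega^2}|\Gamma_{il}|+C\Omega^3T^{-1/2}.
$$
Summing with Assumption 2(b), and using (B2) and the definition of $\Omega$,
$$
\mathsf E|R|^2\le C\log^3n\,\Big(\frac{e^{\Omega^2}}n+\varrho^2\Big)\le Cn^{2\eta-2}e^{-\sqrt{\log n}}\log^3n . \tag{B4}
$$

*Step 3: the correct candidate needs few trends.* For $i\in\mathcal I_0$ we have $\|\zeta_i\|_k\le C_kT^{-1/2}$, so $\max_{i\in\mathcal I_0}|\zeta_i|\le\varrho$ with probability tending to one. By (B3), the count in $D(z^*,z^\circ)$ then includes only trending series.

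For $i\in\mathcal I_1$, the bracket in (5) equals $h_i+\operatorname{Im}(c_iU_i)$, with
$$
c_i=(1-h_i)\exp\{\mathrm i\omega_i(\theta_i-\alpha_i+r_i^*)\}.
$$
We always have $h_i+\operatorname{Im}c_i\le1$. If $\theta_i=0$, the identity $(1-h_i)\sin(\omega_i\alpha_i)=h_i$ gives $h_i+\operatorname{Im}c_i\le C\Omega\gamma$. Writing $R(z^\circ)$ for the corresponding value of $R$, we get
$$
D(z^*,z^\circ)\le\frac{n_b}n+C\Omega\gamma+|R(z^\circ)|-\frac{\Omega\|z^\circ-z^*\|}{2\log^3n}.
$$
Here $R(z^*)=0$. By (B4) and Chebyshev's inequality, the conditional probability that $|R(z^\circ)|$ exceeds the penalty for some $z^\circ$ is at most
$$
Cn^{2\eta-2}e^{-\sqrt{\log n}}\log^9n\sum_{z^\circ\ne z^*}\|z^\circ-z^*\|^{-2}.
$$
If $\eta=1$, the sum is bounded by a power of $\log n$. If $\tau=1$, it is at most $C\gamma^{-2}=Cn^{2-2\eta}\log^8n$. In both cases the bound tends to zero, and it does not involve $(a,b)$. Hence, with probability tending to one uniformly,
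$$
\hat p(z^*)\le n_b/n+C\Omega\gamma . \tag{B5}
$$

*Step 4: the intervals meet.* Let $z\in\mathcal Z$ with $\|z-z^*\|\ge2\gamma\log^2n$, and put $v=\Omega(z-z^*)/2$. Exchanging the two arguments of $D$ reverses the sign of $\omega_i$. It leaves unchanged both $h_i$ and the residual $Y_i-\hat\ell_i'(z+z^*)/2$ inside the sine. So the sine terms cancel in $D(z,z^*)+D(z^*,z)$.

Each index counted in $\hat\Phi(v)$ has $|\hat\ell_i'(z-z^*)|>2\gamma\log n$, and is therefore counted in at least one of the two statistics. Thus
$$
\hat p(z)+\hat p(z^*)\ge2\hat\Phi(v). \tag{B6}
$$

The function $f(t)=\hat\Phi(tv)$ is concave on $[0,2]$. Indeed, its counting term is zero at $t=0$ and constant for $t>0$, its second term is concave, and its third is linear. Also $f(0)=0$ and $2\|v\|\le\log^2n$. Let $t_1$ and $t_2$ be the suprema of the $t\in[0,2]$ with $f(t)\le\hat p(z)$ and with $f(t)\le\hat p(z^*)$, respectively.

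If $t_1+t_2<2$, choose $s_1>t_1$ and $s_2>t_2$ with $s_1+s_2=2$. Then $2f(1)\ge f(s_1)+f(s_2)>\hat p(z)+\hat p(z^*)$, contradicting (B6). So $t_1+t_2\ge2$, and
$$
\frac{\hat\kappa_j(\hat p(z))+\hat\kappa_j(\hat p(z^*))}{\Omega}\ge\frac{2|\hat\ell_j'v|}\Omega=|\hat\ell_j'(z-z^*)| . \tag{B7}
$$

*Step 5: conclusion.* Put $\delta=\hat\kappa_j(\hat p(z^*))/\Omega$. Taking $z=z^*$ shows that the minimum in (6) is at most $\hat\ell_j'z^*+\delta$. Every term in that minimum is at least $\hat\ell_j'z^*-\delta-C\gamma\log^2n$. This follows from (B7) if $\|z-z^*\|\ge2\gamma\log^2n$, and from $\hat\kappa_j\ge0$ otherwise. With (B3), (B5) and the monotonicity of $\hat\kappa_j$, this proves the bound for $\hat\chi_{jT}$.

For $j\in\mathcal I_0$,
$$
(T-1)(\hat b_j-b_j)=\chi_{jT}-\hat\chi_{jT}+(\xi_{jT}-\xi_{j1}-\chi_{j1}).
$$
The term in parentheses is $O_p(1)$, and $T^{-1/2}=o(\gamma)$. The bound for $\hat b_j$ follows. $\square$
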